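# How Many Neurons Must Be Modulated? Tight Bounds for Multi-Task Stabilization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the neural controller of Casti, Baggio, Zampieri and Pasqualetti, a fixed recurrent network is adapted to a task by a bias vector, which changes the slopes of the neurons at equilibrium. We determine how many slopes must change for the network to stabilize, locally and exponentially, each of $M$ known, minimal, strictly proper linear plants of order at most $n$, where $n\ge3$. The weights may be designed for the given plants, and the number of unmodulated neurons is unlimited. In the worst case over the plants, the answer is $\Theta(\min\{n,\sqrt M\})$, with constants independent of the number of inputs and outputs. For $M\ge n^2 64^n$ it is exactly $2n-2$, and $4n+7$ neurons in total suffice. The upper bounds are constructive. The lower bounds hold for networks of every size and rest on Cartan's theorem on zero-free holomorphic functions. Up to logarithmic factors, the same growth persists for plants that can each be stabilized with a fixed robustness margin.

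## I. Introduction

Many adaptive systems pair a large fixed circuit with a few adjustable elements. The hope is that the fixed part can absorb the complexity of the tasks, so that little has to change when the task does. Casti et al. [1] turned this idea into a control architecture. A recurrent network keeps its connectivity, and a task-dependent bias moves its equilibrium and hence its linearization. They studied how well these linearizations approximate a list of prescribed controllers.

We ask how far the underlying hope is justified once the loop is closed. No controllers are prescribed, the network only has to stabilize each plant, and it may be arbitrarily large. We count only the *modulated* neurons, whose slope differs between tasks. We find that a large fixed network reduces their number to about the square root of the number of tasks, and no further. For large families of tasks it gives no worst-case advantage over a network of size $O(n)$.

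Counting parameters does not directly prove this. Stabilization imposes inequalities rather than equations, and the fixed network supplies unlimited parameters.

**Related work.** The bounds in [1] concern open-loop approximation. The lower bounds there use either the impulse response at time zero or a single neuron. Approximation by tuning only biases or normalization gains is studied in [2], [3], and multi-tasking through baseline inputs in [4]. These works do not give necessary conditions for stabilization.

With no modulated neurons, our problem is simultaneous stabilization. Two plants are governed by parity interlacing on the real axis [5], [6]. For three plants such conditions no longer suffice [7], and the problem becomes one of value distribution [8]. We are not aware of earlier lower bounds on the number of adjustable gains that match the upper bounds uniformly in the controller order. On the constructive side, classical pole placement uses $2n-1$ coefficients for a scalar plant, and output feedback reduces multivariable plants to scalar ones [9].

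Our proofs use several known ideas. Byrnes and Anderson [10] turned static stabilization into a dimension count. Smith and Sondergeld [11] used nearly cancelling poles and zeros to force complex stable controllers. Our analytic tool is Cartan's theorem [12], recently strengthened by Yamanoi [13]. Our comparison of growth rates is the elementary argument behind Bergman's logarithmic limit sets [14].

**Paper contribution.** First, we construct networks that stabilize any $\binom k2$ plants with $k$ modulated neurons, and any finite number of plants of order at most $n$, $n\ge3$, with $2n-2$. Second, we prove that the better of the two is worst-case optimal up to an absolute constant, for all $M\ge2$ and $n\ge3$. Third, we prove that $2n-2$ is exactly optimal for exponentially large $M$. This bound extends to controllers that depend polynomially on their parameters, even infinite-dimensional ones. Finally, we give a lower bound for well-conditioned plants. All results concern fixed tasks, and we make no claim about switching among them.

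**Paper organization.** Section II formulates the problem and states the main theorem. Section III presents the constructions, Section IV the lower bounds, and Section V the remaining questions.

## II. Problem setup and preliminary notions

The controller of [1] is

$$\dot x=-x+\Phi(Wx+d)+Bu,\qquad y=Cx, \tag{1}$$

where $x,d\in\mathbb R^N$, $u\in\mathbb R^m$, $y\in\mathbb R^p$, and $\Phi$ applies $\phi(\xi)=\ln(1+e^\xi)$ entrywise. Its linearization at an equilibrium is $(-I+DW,B,C)$, where $D$ is the diagonal matrix of slopes. Every $D$ with diagonal entries in $(0,1)$ is produced, for $u=0$, by some bias and the equilibrium with entries $-\ln(1-D_{jj})$ [1, Theorem II.1].

A *family* consists of $M$ controllable and observable plants

$$\dot z=F_iz+G_iy,\qquad u=H_iz,\qquad i=1,\dots,M,$$

of orders $1\le n_i\le n$. The closed-loop Jacobian in task $i$ is

$$\begin{bmatrix}F_i&G_iC\\ BH_i&-I+D_iW\end{bmatrix}. \tag{2}$$

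The family is *$k$-stabilizable* if all the matrices (2) are Hurwitz for some $N,W,B,C$ and some slope matrices $D_1,\dots,D_M$ that agree outside a set of at most $k$ diagonal positions. For fixed $m$ and $p$, let $\kappa(M,n)$ be the least $k$ such that every family is $k$-stabilizable.

**Theorem II.1 (Number of modulated neurons).** *For all $m,p\ge1$, $M\ge2$ and $n\ge3$,*

$$\tfrac14\min\{n-1,\sqrt{M-1}\}\ \le\ \kappa(M,n)\ \le\ \min\{2n-2,\ \lceil\sqrt{2M}\rceil+1\}.$$

*If $M\ge n^2 64^n$, then $\kappa(M,n)=2n-2$.*

The proof is completed in Section IV-C.

*Remark 1.* We count slopes rather than bias entries, because one bias entry can change many slopes through the network. At any exponentially stable equilibrium of the nonlinear loop, the Jacobian has the form (2) and is Hurwitz. The lower bounds therefore apply to the nonlinear controller itself.

*Remark 2.* Our constructions satisfy $Cx_{{\rm eq},i}=0$, so $(z,x)=(0,x_{{\rm eq},i})$ is an exponentially stable equilibrium of the nonlinear loop. Replacing $(B,C)$ by $(\sigma B,C/\sigma)$ only rescales $z$. For small $\sigma$, the region of attraction thus contains any prescribed bounded set of plant states, with the controller started at $x_{{\rm eq},i}$.

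We now remove the special form of (1). A *$k$-gain controller* of order $q$ is a system

$$\dot\zeta=(A_0+L\Theta R)\zeta+B_0u,\qquad y=C_0\zeta, \tag{3}$$

with $\zeta\in\mathbb R^q$, $\Theta=\operatorname{diag}(\theta)$ and $\theta\in\mathbb R^k$. It *stabilizes a family* if each plant is internally stabilized for some value $\Theta_i$.

**Lemma II.2 (Neurons and gains).** *A family is $k$-stabilizable if and only if some $k$-gain controller stabilizes it. If this controller has order $q$ and $C_0L=0$, one can take $N=q+k+1$ and $Cx_{{\rm eq},i}=0$ for all $i$.*

*Proof.* Given a neural controller, let the columns of $L$ be the coordinate vectors of the modulated neurons, padded with zero columns if needed. Set $R=L^\top W$ and $A_0=-I+D_1W$.

Conversely, choose $\rho>\max_i\|\Theta_i\|$ and put

$$\Gamma_i=\frac{\Theta_i+\rho I}{2\rho},\qquad A'=A_0-\rho LR,\qquad L'=2\rho L.$$

For $(x_1,x_2,x_3)\in\mathbb R^k\times\mathbb R^q\times\mathbb R$, write $\zeta=L'x_1+x_2$ and consider

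$$\dot x_1=-x_1+\Gamma_iR\zeta,\qquad \dot x_2=A'\zeta+L'x_1+B_0u,\qquad \dot x_3=-x_3,$$

with output $y=C_0(\zeta-\mathbf 1x_3)$. The state matrix is $-I+D_iW$ with $D_i=\operatorname{diag}(\Gamma_i,\frac12I)$ and a common $W$. The variable $\zeta$ obeys the state equation in (3). In the coordinates $(x_3,(z,\zeta),x_1)$ the closed loop is block triangular, and its additional eigenvalues equal $-1$.

At equilibrium, all entries of $x_2$ and $x_3$ equal $\ln2$. Hence $y=0$ there if $C_0L=0$. ∎

**Lemma II.3 (Reduction to scalar plants).** *For every family there is a family of minimal single-input single-output plants of the same orders with the following property. If a $k$-gain controller of order $q$ stabilizes the scalar family, then one of order $q+n+1$ with $C_0L=0$ stabilizes the original family.*

*Proof.* For a minimal triple $(F,G,H)$, some $K$ makes $F+GKH$ cyclic [9]. Replacing $K$ by $KHH^+$, where $H^+$ is the pseudoinverse, we may assume that $K=K_1K_2$ with inner dimension $n$. By cyclicity, there are vectors $g,h$ for which

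$$(F+GK_1K_2H,\ Gg,\ h^\top H)$$

is minimal [15]. Minimality is a Zariski open condition on $(K_1,K_2,g,h)$, so one choice works for all $M$ plants.

Drive the scalar controller by $h^\top u$, call its output $y_0$, and append

$$\tau\dot\psi=-\psi+\begin{bmatrix}K_2u\\y_0\end{bmatrix},\qquad y=\begin{bmatrix}K_1&g\end{bmatrix}\psi .$$

As $\tau\downarrow0$, $n+1$ closed-loop eigenvalues are asymptotic to $-1/\tau$, and the others converge to those of the scalar loop. A small $\tau$ therefore works for all tasks. No gain enters the equation for $\psi$, so the new controller satisfies $C_0L=0$. ∎

In the other direction, a scalar plant can be padded with zero input and output channels. It thus suffices to treat scalar plants from now on.

Write a plant as $b/a$, with $a$ monic, $\deg b<\deg a$, and $a,b$ coprime. For the controller (3), put

$$\alpha_\theta=\det(sI-A_0-L\Theta R),\qquad \beta_\theta=-C_0\operatorname{adj}(sI-A_0-L\Theta R)B_0,$$

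$$Z(s)=\begin{bmatrix}R\\C_0\end{bmatrix}(sI-A_0)^{-1}\begin{bmatrix}L&B_0\end{bmatrix}.$$

Let $Z_{11}$ be the leading $k\times k$ block of $Z$. By the identity $\det(I-XY)=\det(I-YX)$, the closed-loop characteristic polynomial is

$$\chi=a\alpha_\theta+b\beta_\theta=\alpha_0\det\big(\operatorname{diag}(I_k,a)-\operatorname{diag}(\Theta,b)Z\big), \tag{4}$$

and

$$\alpha_\theta=\alpha_0\det(I-\Theta Z_{11}). \tag{5}$$

In particular, $\alpha_\theta$ and $\beta_\theta$ are affine in each $\theta_j$ separately.

## III. Stabilization with few modulated neurons

**Theorem III.1 (Any number of tasks).** *For $n\ge3$, every finite family is $(2n-2)$-stabilizable with $N=4n+7$ neurons.*

Compared with pole placement, the construction saves one coefficient by normalization. Only positive rescalings are compatible with the final high-frequency roll-off, so a sign remains to be stored. We encode this sign and two real coefficients in just two gains.

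*Proof.* For each plant, solve

$$a_i\bar\alpha_i+b_i\bar\beta_i=(s+1)^{n_i+n-2},\qquad \deg\bar\beta_i<n_i .$$

Then $\deg\bar\alpha_i\le n-2$. Under small perturbations of $\bar\beta_i$ of degree at most $n-1$, the left side remains Hurwitz of degree $n_i+n-2$, with positive leading coefficient. After such a perturbation and a positive rescaling of the pair, we may assume that $\bar\beta_i(0)=\pm1$.

Define

$$\tilde\beta_\theta=1-2\theta_1+\rho\theta_1(1-\theta_2)s+\rho\theta_2(1-\theta_1)s^2+\sum_{j=3}^{n-1}\theta_js^j,$$

$$\tilde\alpha_\theta=\sum_{j=0}^{n-2}\theta_{n+j}s^j+\sum_{j=n-1}^{n+2}\eta_js^j .$$

As $\rho\to\infty$, the part of $\tilde\beta_\theta$ of degree at most two tends to

- $1+c_1s+c_2s^2$, if $(\theta_1,\theta_2)=(c_1/\rho,\ c_2/\rho)$;
- $-1+c_1s+c_2s^2$, if $(\theta_1,\theta_2)=(1-c_2/\rho,\ 1-c_1/\rho)$.

Start with all $\eta_j=0$. For one large $\rho$, each task then has gains that make $\tilde\chi_i=a_i\tilde\alpha_\theta+b_i\tilde\beta_\theta$ Hurwitz of degree $n_i+n-2$, with positive leading coefficient.

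Suppose that $f$ is Hurwitz of degree $r$ with leading coefficient $f_r>0$, and that $g$ is monic of degree $r+1$. Then $f+\eta g$ is Hurwitz for small $\eta>0$, since its extra root is asymptotic to $-f_r/\eta$. We can therefore choose $\eta_{n-1},\dots,\eta_{n+2}>0$ successively, common to all tasks, so that every $\tilde\chi_i$ stays Hurwitz.

It remains to realize the controller using each gain once. With $\partial$ denoting the time derivative, let

$$\tilde\alpha_\theta(\partial)\xi=u,\qquad (\partial+1)^4v=\theta_1(\partial+1)^4\xi,$$

$$(\partial+1)y=-(\partial+1)\Big[\xi+(\rho\partial-2)v+\rho\theta_2\big(\partial^2\xi-(\partial+\partial^2)v\big)+\sum_{j=3}^{n-1}\theta_j\partial^j\xi\Big].$$

Take as states $\xi,\dots,\partial^{n+1}\xi$, then $v,\dots,\partial^3v$, and $y$. Since $n\ge3$, each gain multiplies one linear form in the states, in one equation. This is a $(2n-2)$-gain controller of order $n+7$.

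If $v=\theta_1\xi$, the bracket equals $\tilde\beta_\theta(\partial)\xi$. As $(\partial+1)^4(v-\theta_1\xi)=0$, the signal $e=y+\tilde\beta_\theta(\partial)\xi$ satisfies $(\partial+1)^5e=0$. Write the plant as $a_i(\partial)z_0=y$, $u=b_i(\partial)z_0$. Then

$$\tilde\chi_i(\partial)\xi=b_i(\partial)e,\qquad \tilde\chi_i(\partial)z_0=\tilde\alpha_\theta(\partial)e,$$

so all states decay exponentially. Lemmas II.3 and II.2 give $N=(n+7)+(n+1)+(2n-2)+1=4n+7$. ∎

**Theorem III.2 (One task for each pair of neurons).** *If $M\le\binom k2$, every family of $M$ plants, of any orders, is $k$-stabilizable.*

Here the fixed network does the work. Each task switches on two gains, and its controller is stored in the two fixed filters that connect them.

*Proof.* Consider

$$w_j=\theta_j\Big(\frac{j}{s+1}u+\sum_{l\ne j}Y_{jl}w_l\Big),\qquad y=\frac1{s+1}\sum_{j=1}^kw_j,$$

with stable, strictly proper filters $Y_{jl}$. Realizing each filter minimally gives a $k$-gain controller with $A_0$ Hurwitz.

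Assign a distinct pair $\{j,l\}$ to each plant $b/a$. For that plant, set $\theta_j=\theta_l=1$ and all other gains to zero. With $P=b/(a(s+1)^2)$, the characteristic polynomial is $a\alpha_0\Delta$, where

$$\begin{aligned}\Delta&=\det\begin{bmatrix}1-jP&-Y_{jl}-jP\\-Y_{lj}-lP&1-lP\end{bmatrix}\\&=1-Y_{jl}Y_{lj}-P\big(j(1+Y_{lj})+l(1+Y_{jl})\big).\end{aligned}$$

Let $\hat a=a/(s+1)^{\deg a}$ and $r_j=\hat a(1-jP)$. The stable functions $r_j,r_l$ have no common zero in the closed right half-plane, and both equal $1$ at infinity. By the Bézout identity for proper stable rational functions [6], there are such functions $X_1,X_2$ with

$$X_1r_j+X_2r_l=2.$$

Adding a constant multiple of $(r_l,-r_j)$, we may assume that $X_1(\infty)=X_2(\infty)=1$.

For $\omega\ge1$, set

$$E=\frac{s+1}{s+\omega},\qquad Y_{lj}=EX_1-1,\qquad Y_{jl}=EX_2-1.$$

The filters $Y_{lj}$ and $Y_{jl}$ are stable and strictly proper, and

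$$\hat a\Delta=E\,(2-E\hat aX_1X_2).$$

On the closed right half-plane, $|E|\le1$, and $|\hat aX_1X_2|<2$ outside a bounded set. On that set, $E\to0$ uniformly as $\omega\to\infty$. For large $\omega$, the characteristic polynomial is therefore Hurwitz. Different tasks constrain different filters, and Lemmas II.3 and II.2 finish the proof. ∎

## IV. Lower bounds on multi-task stabilization

### A. Zero-free functions

Let $\mathbb H$ be the open right half-plane. A *unit* on a domain is a holomorphic function without zeros. The characteristic polynomial of a stable loop is a unit on $\mathbb H$, whatever its degree.

We use the following theorem of Cartan [12, p. 312], also stated in [13, Theorem 1.9]. Let $f_1^\nu,\dots,f_r^\nu$, $\nu=1,2,\dots$, be units on a disc with $\sum_jf_j^\nu=0$. Then there are a subsequence, an index set $I$ and $l\in I$ such that the ratios $f_j^\nu/f_l^\nu$, $j\in I$, are locally uniformly bounded and their sum tends to zero locally uniformly.

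One of these ratios equals $1$. By the theorems of Montel and Hurwitz, it follows that

> (C) along a subsequence, some ratio $f_j^\nu/f_l^\nu$ with $j\ne l$ converges locally uniformly to a unit.

Fix the disc $\mathcal K=\{|s-n|\le n-\frac12\}\subset\mathbb H$. It contains $[1,n]$ and $\{|s-1|\le\frac12\}$. Call a sequence of units $f^\nu$ on $\mathbb H$ *tame* if

$$\sup_\nu\ \frac{\max_{\mathcal K}|f^\nu|}{\min_{\mathcal K}|f^\nu|}<\infty .$$

Products, quotients and subsequences of tame sequences are tame.

**Lemma IV.1 (Dependent units have a tame ratio).** *Let $f_1^\nu,\dots,f_r^\nu$ be units on $\mathbb H$ with $\sum_jc_j^\nu f_j^\nu=0$. Suppose that the $c_j^\nu$ are polynomials of uniformly bounded degree, not all zero for any $\nu$. Then some $f_j^\nu/f_l^\nu$ with $j\ne l$ is tame along a subsequence.*

*Proof.* Pass to a subsequence on which the set of nonzero coefficients is fixed, and discard the other indices. Along a further subsequence, $c_j^\nu=\rho_j^\nu\hat c_j^\nu$, where $\rho_j^\nu>0$ and $\hat c_j^\nu$ converges to a nonzero polynomial.

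Choose a closed annulus in $\mathbb H\setminus\mathcal K$, concentric with $\mathcal K$, that contains no zero of these limits. For large $\nu$, the terms $c_j^\nu f_j^\nu$ are units on its interior. Lift them to the universal cover, which is a disc, and apply (C).

A compact arc covers the middle circle of the annulus. Hence, for some $j\ne l$ and along a subsequence, $|\rho_j^\nu f_j^\nu/(\rho_l^\nu f_l^\nu)|$ lies between two positive constants on that circle. The maximum principle, applied to this unit and its reciprocal, extends both bounds to $\mathcal K$. ∎

### B. A bound for every number of tasks

**Theorem IV.2 (Tasks, order and gains).** *Let $M\ge2$ and $n\ge3$. If every family is $k$-stabilizable, then*

$$\frac{k+1}{n-1}+\frac{2(k+1)^2}{M-1}\ \ge\ 1. \tag{6}$$

When $M\to\infty$ and $\sqrt M=o(n)$, this gives $\kappa\ge(1-o(1))\sqrt{M/2}$, within a factor of two of Theorem III.2. When $n\to\infty$ and $M/n^2\to\infty$, it gives $\kappa\ge(1-o(1))n$.

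The proof uses the fact that, up to a common factor, the fixed network enters (4) only through the $(k+1)^2$ entries of $Z$. This forces many products of powers of the characteristic polynomials to be tame. At the plant zeros, tameness then prescribes more independent growth rates than the controller can produce.

*Proof.* Let $b=\prod_{t=1}^{n-1}(s-t)$. Choose monic $a_i^\nu$ of degree $n$ with

$$a_i^\nu(t)=e^{\nu\lambda_{it}},\qquad t=1,\dots,n-1 .$$

Here $\lambda_{it}=0$ if $i=M$ or $t=1$, and the other $\lambda_{it}$ are real and linearly independent over $\mathbb Q$. The plants $b/a_i^\nu$ are minimal of order $n$.

For each $\nu$, take a $k$-gain controller that stabilizes them. Its order may depend on $\nu$. By redefining $A_0$, we may assume that $\Theta_M=0$. We omit the index $\nu$ and put $f_i=\chi_i/\chi_M$ for $i<M$.

*Step 1: many products are tame.* Let $\Lambda$ be the group of $\gamma\in\mathbb Z^{M-1}$ for which $f^\gamma=\prod_if_i^{\gamma_i}$ is tame. Passing to a subsequence can only enlarge $\Lambda$, so we may assume that no further subsequence increases its rank $r$. With $\delta=(k+1)^2$, we claim that

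$$r\ge M-1-\delta. \tag{7}$$

Otherwise there is a set $I\subset\{1,\dots,M-1\}$ of $\delta+1$ indices with $\Lambda\cap\mathbb Z^I=\{0\}$. By (4), each $\chi_i/\alpha_0$ is a polynomial of degree at most $n+k+1$ in $s$ and the $\delta$ entries of $Z$. Regard these $\delta+1$ quantities as indeterminates, and consider the products

$$s^j\prod_{i\in I\cup\{M\}}(\chi_i/\alpha_0)^{\gamma_i},\qquad 0\le j\le J,\quad\gamma_i\ge0,\quad\sum_i\gamma_i=J .$$

There are $(J+1)\binom{J+\delta+1}{\delta+1}$ of them, which grows like $J^{\delta+2}$. They lie in a space of polynomials of dimension $O(J^{\delta+1})$. They are therefore linearly dependent for some $J$ that depends only on $n$ and $k$.

Substitute $Z=Z(s)$ and multiply by $\alpha_0^J$. This gives a nontrivial relation among the units $\prod_i\chi_i^{\gamma_i}$, with polynomial coefficients of degree at most $J$. By Lemma IV.1, the ratio of two of them is tame along a subsequence. Both have total exponent $J$, so this ratio is $f^\gamma$ with $0\ne\gamma\in\mathbb Z^I$. The rank of $\Lambda$ has increased, a contradiction. This proves (7).

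*Step 2: counting growth rates.* For $t=1,\dots,n-1$, we have $b(t)=0$ and hence $\alpha_0(t)=\chi_M(t)\ne0$. Thus $Z(t)$ is finite, and (4) and (5) give

$$f_i(t)=e^{\nu\lambda_{it}}q_{it},\qquad q_{it}=\det(I-\Theta_iZ_{11}(t))\ne0 .$$

Choose independent $\gamma^1,\dots,\gamma^r\in\Lambda$. For $1\le h\le r$ and $2\le t\le n-1$, set

$$X_{ht}=\prod_{i<M}(q_{it}/q_{i1})^{\gamma_i^h},\qquad \mu_{ht}=\sum_{i<M}\gamma_i^h\lambda_{it}.$$

The $\mu_{ht}$ are linearly independent over $\mathbb Q$, and tameness yields

$$\log|X_{ht}|=-\nu\mu_{ht}+O(1).$$

Distinct monomials in the $X_{ht}$ therefore have distinct exponential growth rates. In any fixed nonzero polynomial in the $X_{ht}$, one term dominates for large $\nu$, so the polynomial cannot vanish for all $\nu$.

On the other hand, the $X_{ht}$ are values of fixed rational functions of the entries of the $\Theta_i$ and the $Z_{11}(t)$. We have just shown that these rational functions are algebraically independent. Their number cannot exceed the number of variables:

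$$r(n-2)\le(M-1)k+(n-1)k^2 .$$

Together with (7), this gives $(M-1)(n-2-k)\le2(n-1)(k+1)^2$, which is (6). ∎

### C. The exact threshold

The next result covers controllers more general than (3). Fix $\ell$ monomials $\pi_1,\dots,\pi_\ell$ in $\theta\in\mathbb R^k$, and let

$$\alpha_\theta=\sum_{j=1}^\ell\pi_j(\theta)\alpha^{[j]},\qquad \beta_\theta=\sum_{j=1}^\ell\pi_j(\theta)\beta^{[j]}, \tag{8}$$

where the $\alpha^{[j]},\beta^{[j]}$ are arbitrary holomorphic functions on $\mathbb H$. This allows repeated gains and delays. By (4), every $k$-gain controller has this form with $\ell=2^k$.

**Theorem IV.3 ($2n-2$ parameters are necessary).** *Let $n\ge2$, $k\le2n-3$ and $M\ge12n^2\ell^3$. There are $M$ minimal, strictly proper plants $b_i/a_i$ of order $n$ for which no choice of coefficient functions in (8) and of parameters $\theta^1,\dots,\theta^M$ makes all the functions $a_i\alpha_{\theta^i}+b_i\beta_{\theta^i}$ units on $\mathbb H$.*

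Thus no controller of the form (8) with fewer than $2n-2$ parameters can be tuned to stabilize every plant of order $n$.

The hard plants are generic plants of order $n-1$ with an added, nearly cancelled, unstable mode. To stabilize that mode, the controller must nearly invert the reduced plant at certain complex frequencies. Lemma IV.1 lets us take these frequencies from a list whose length is independent of $M$ and of the controller order. Stabilization then becomes an interpolation problem, in which parameters can be counted.

*Proof.* Choose monic Hurwitz polynomials $\bar a_i$ of degree $n-1$, and polynomials $\bar b_i$ of degree at most $n-2$, whose $M(2n-2)$ free coefficients are algebraically independent over $\mathbb Q$. Each pair is then coprime. For small $\varepsilon>0$, so are

$$a_i=(s-1)\bar a_i,\qquad b_i=(s-1)\bar b_i+\varepsilon .$$

We show that these plants work for all sufficiently small $\varepsilon$. Suppose instead that suitable controllers exist along a sequence $\varepsilon\to0$. Write $\alpha_i,\beta_i$ for $\alpha_{\theta^i},\beta_{\theta^i}$, so that the functions

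$$\chi_i=(s-1)(\bar a_i\alpha_i+\bar b_i\beta_i)+\varepsilon\beta_i \tag{9}$$

are units.

*Step 1: there are few classes.* Call $i$ and $j$ equivalent if $\chi_i/\chi_j$ is tame. Pass to a subsequence that minimizes the number of classes. For each $\varepsilon$, the $\chi_i$ lie in the span of the $(2n+1)\ell$ functions $s^h\alpha^{[j]}$, $0\le h\le n$, and $s^h\beta^{[j]}$, $0\le h<n$. With more than $(2n+1)\ell$ classes, their representatives would be linearly dependent, and Lemma IV.1 would merge two classes. Hence there are at most $(2n+1)\ell$.

*Step 2: a short list of frequencies.* We recall the classical Fekete point argument. For a space of continuous functions of dimension at most $\ell$ on a compact set, there are points $\sigma_1,\dots,\sigma_\ell$ such that every function $f$ in the space satisfies

$$\max|f|\le\ell\max_j|f(\sigma_j)|.$$

To obtain them, maximize the modulus of the evaluation determinant of a basis and apply Cramer's rule.

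Fix $2n-2$ distinct circles centered at $1$, with radii at most $\frac12$. For each $\varepsilon$, each circle and each class representative $c$, choose such points for the span of the functions $\beta^{[j]}/\chi_c$. The total number of points is

$$Q\le(2n-2)(2n+1)\ell^2<4n^2\ell^2 .$$

*Step 3: stability forces interpolation.* By (9), $(\beta_i/\chi_i)(1)=1/\varepsilon$. Let $c$ represent the class of $i$. By the maximum principle, one of the chosen points $\sigma_{it}$ on the $t$-th circle satisfies

$$|(\beta_i/\chi_c)(\sigma_{it})|\ge\ell^{-1}|(\beta_i/\chi_c)(1)| .$$

Since $\chi_i/\chi_c$ is tame, it follows that $|(\beta_i/\chi_i)(\sigma_{it})|\to\infty$.

Pass to a subsequence along which each $\sigma_{it}$ occupies a fixed position in the list and converges to a point $\sigma_{it}^*$. Put $w_{it}=(\alpha_i/\beta_i)(\sigma_{it})$. Dividing (9) by $\beta_i$ shows that

$$w_{it}\to w_{it}^*=-\frac{\bar b_i(\sigma_{it}^*)}{\bar a_i(\sigma_{it}^*)},$$

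because $\sigma_{it}^*\ne1$ and $\bar a_i$ has no zero in $\mathbb H$.

*Step 4: counting parameters.* All the $\sigma_{it}$ and $w_{it}$ are values of fixed rational functions, with rational coefficients, of

$$V=Mk+Q(2\ell+1)$$

variables. These are the parameters $\theta^i$, the $Q$ points, and the values of the $\alpha^{[j]},\beta^{[j]}$ at those points. Any $V+1$ of these rational functions satisfy a nonzero polynomial relation over $\mathbb Q$. The relation does not depend on $\varepsilon$, so it passes to the limit. The field $\mathbb F$ generated by the $\sigma_{it}^*$ and $w_{it}^*$ therefore has transcendence degree at most $V$.

For fixed $i$, consider the linear equations

$$a(\sigma_{it}^*)w_{it}^*+b(\sigma_{it}^*)=0,\qquad t=1,\dots,2n-2,$$

for a monic $a$ of degree $n-1$ and a polynomial $b$ of degree at most $n-2$. The pair $(\bar a_i,\bar b_i)$ is a solution. For any solution, $b\bar a_i-a\bar b_i$ has degree at most $2n-3$ and has $2n-2$ distinct zeros, so it vanishes. Coprimeness gives $(a,b)=(\bar a_i,\bar b_i)$.

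As the unique solution of a linear system over $\mathbb F$, this pair has coefficients in $\mathbb F$. Algebraic independence now yields

$$M(2n-2)\le V<M(2n-3)+12n^2\ell^3,$$

which contradicts the assumption on $M$. ∎

*Proof of Theorem II.1.* The upper bound follows from Theorems III.1 and III.2.

One of the two terms in (6) is at least $\frac12$, so

$$\kappa+1\ge\tfrac12\min\{n-1,\sqrt{M-1}\}.$$

Also $\kappa\ge1$, because under a common controller the plants $\pm1/s$ have monic characteristic polynomials with opposite constant terms. Thus $2\kappa\ge\kappa+1$, which gives the lower bound.

Finally, apply Theorem IV.3 with $k=2n-3$ and $\ell=2^{2n-3}$, for which $12n^2\ell^3\le n^264^n$. ∎

### D. Well-conditioned plants

The plants used above degenerate, and one may suspect that the bounds only reflect the difficulty of the individual plants. Up to logarithmic factors, they do not. Call a scalar plant *$c$-regular* if it has a proper stabilizing controller for which the four closed-loop transfer functions have $\mathcal H_\infty$ norm at most $c$.

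**Theorem IV.4 (Regular plants).** *There is an absolute constant $c$ with the following property. Let $n\ge3$, $M\ge2$, $k\ge1$ and $T=\lfloor(n-1)/2\rfloor$. If every family of $M$ scalar $c$-regular plants of order at most $n$ is $k$-stabilizable, then*

$$\frac kT+\frac{k^2}{M-1}\ \ge\ \frac1{2\log_2(8ek)} .$$

*In particular, $k=\Omega(\min\{n/\log n,\sqrt{M/\log M}\})$.*

*Proof.* Let $s_t=4^t$ and $\omega=4^{T+1}$. For $S\subset\{1,\dots,T\}$, define

$$P_S=\frac{\omega}{s+\omega}\,\frac{\mathcal B}{\mathcal B_S},\qquad \mathcal B=\prod_{t=1}^T\frac{s-s_t}{s+s_t},\qquad \mathcal B_S=\prod_{t\in S}\frac{s-2s_t}{s+2s_t}.$$

The order of $P_S$ is at most $2T+1\le n$.

The points $2^j$ form an interpolating sequence for $\mathcal H_\infty(\mathbb H)$. That is, bounded data on them can be interpolated with norm at most an absolute multiple of their supremum [16, Ch. VII]. For finitely many real data, Nevanlinna–Pick interpolation provides a stable real rational interpolant. Hence there is such a function $f_0$, with norm at most an absolute constant $c_1$, satisfying

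$$f_0(s_t)=0\quad(1\le t\le T),\qquad f_0(2s_t)=1+2s_t/\omega\quad(t\in S).$$

Put $f=\omega f_0/(s+\omega)$. Up to sign, the controller $-f/(P_S(1-f))$ gives the closed-loop transfer functions $f$, $1-f$, $P_S(1-f)$ and $f_0\mathcal B_S/\mathcal B$. All are stable, with norm at most $c=1+c_1$.

The monic denominator $a_S$ of $P_S$ has sign $(-1)^{|S\cap[t,T]|}$ at $s_t$. As $S$ varies, all $2^T$ sign vectors occur. Choose $S_1,\dots,S_{M-1}$ arbitrarily, let $S_M=\emptyset$, and take a stabilizing $k$-gain controller with $\Theta_M=0$. Since $\chi_i(s_t)>0$, equations (4) and (5) show that

$$\det(I-\Theta_iZ_{11}(s_t))$$

has the sign of $a_{S_i}(s_t)$.

These determinants are $\mu=(M-1)T$ polynomials of degree at most $2k$ in $V=(M-1)k+Tk^2$ real variables, and they attain all $2^\mu$ strict sign vectors. By Warren's theorem [17], $\mu\ge V$ polynomials of degree at most $2k$ in $V$ variables attain at most $(8ek\mu/V)^V$ such vectors. So $\varrho=\mu/V$ satisfies either $\varrho<1$ or $2^\varrho\le8ek\varrho$. Since $\varrho\le2^{\varrho/2}$ for $\varrho\ge4$, we obtain $\varrho\le2\log_2(8ek)$, which is the claim. ∎

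## V. Conclusion and future work

For the architecture of [1], the worst-case number of neurons that must be modulated to stabilize $M$ plants of order at most $n$, $n\ge3$, grows like $\min\{n,\sqrt M\}$. It saturates at exactly $2n-2$, however large the fixed network is.

We have established the exact value only for $M$ exponential in $n$, and we do not know whether polynomially many tasks already force it. The constant in the square-root regime is determined up to a factor of two. It also remains open whether the logarithms in Theorem IV.4 are needed, and how many modulated neurons are required when the task switches persistently.
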